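# Revision Protocols and Choice Rules that Select the Optimum in Potential Games

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine when smoothed best response selects the optimal Nash equilibrium in all finite exact potential games that have a unique optimum and a given connected interaction graph. The revision protocol may be any stationary ergodic process, with simultaneous revisions and bounded delays, that depends neither on the play nor on the noise level. Each player may use any random choice that depends only on its payoff vector. We prove that the optimum is always selected if and only if two conditions hold. The choices must agree with the logit choice on the exponential scale, at a common temperature. The protocol must be serial: no revision of lasting influence may descend from two revisions by neighbors that ignored each other. For i.i.d. revision sets without delays, seriality becomes an explicit condition on the support, and it is equivalent to exactness of the one-player marginals of the parallel Gibbs sampler. In particular, when three or more connected players revise independently, every choice rule of this kind fails in some game.**

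Keywords—Potential Games; Logit Dynamics; Stochastic Stability; Gibbs Sampling.

## I. Introduction

In a potential game [1], players who revise one at a time with the logit choice run a Gibbs sampler. At low temperature, they spend almost all their time at the maximizers of the potential [2], [3]. This fact underlies the use of games for distributed optimization. It relies on a specific timing and a specific noise, and a distributed system may provide neither.

Coucheney, Durand, Gaujal and Touati [4] defined a smoothed best response algorithm in which both are parameters. They characterized the revision laws under which the greedy algorithm always reaches *some* Nash equilibrium. For the *optimal* equilibrium, they gave two positive cases and several counterexamples. In this paper we find all the pairs of a protocol and a choice rule that always select the optimum, when it is unique. We allow any connected interaction graph, stationary correlations between rounds, and bounded delays.

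Earlier work on protocols provides examples and sufficient conditions. Failures of simultaneous logit revision appear in [4]–[8]. Neighbors that never revise together cause no problem [9]. Fully synchronous revision preserves the Gibbs marginals on bipartite graphs [9], [10], and two-variable samplers tolerate asynchrony because their updates can be reordered [11]. Positive results for special potentials are in [7], and bias bounds under weak dependence are in [12]. As for choice rules, selection is known to depend on the noise [13]–[15]. We know of no earlier necessary and sufficient condition on either the protocol or the rule. Our condition on protocols adapts the notions of serializability and of live transactions from database theory [16].

As in [4], a choice depends only on the payoff vector, and the protocol does not vary with the temperature. Rules with memory or inertia are outside our results. They can behave differently: revision probabilities that vanish fast enough with the temperature restore optimality [6].

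Section II gives the model. Section III states the main theorem and proves sufficiency. Sections IV and V prove that its two conditions are necessary. Section VI makes the condition explicit for i.i.d. revision sets, and Section VII gives examples.

## II. Potential Games, Smoothed Best Response and the Revision Protocol

Let $G$ be a connected graph on the players $\mathcal N=\{1,\dots,N\}$, with $N\ge2$. We write $\Gamma(k)$ for the neighbors of $k$, and $\Gamma(U)=\bigcup_{k\in U}\Gamma(k)$.

A *potential game on $G$* has finite action sets $\mathcal A_k=\{1,\dots,n_k\}$ of any sizes $n_k\geq 1$. Each payoff $u_k$ depends only on the actions of $k$ and its neighbors. There is a function $F$ such that $u_k(x)-u_k(x')=F(x)-F(x')$ whenever $x$ and $x'$ differ only in coordinate $k$.

A *choice rule* $Q$ gives a probability distribution $Q^k_\theta(\cdot\mid v)$ on $\{1,\dots,n\}$ for each player $k$, parameter $\theta>0$, size $n$ and payoff vector $v\in\mathbb R^n$. No continuity, monotonicity or symmetry is assumed. The *loss* of action $a$ is $\ell(a\mid v)=\max_b v_b-v_a$. The *logit choice* picks $a$ with probability proportional to $\exp(\theta v_a)$.

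A *protocol* is a random sequence $\omega=(K_t,d_t)_{t\in\mathbb Z}$. The players in $K_t\subseteq\mathcal N$ revise at time $t$, and $k\in K_t$ observes its neighbor $j$ with delay $d_t(k,j)$.

**Assumption 1.** The protocol is stationary and ergodic, and depends neither on $\theta$ nor on the play. Delays lie in $\{0,\dots,D\}$, and $\mathbb P(k\in K_0)>0$ for every $k$.

This covers i.i.d. revision sets, stationary irreducible Markov schedules, and periodic schedules with a uniform phase. Almost surely, every player revises infinitely often in both directions of time.

> **Algorithm 1:** Smoothed best response with protocol $\omega$ and rule $Q$
>
> Draw $\omega$, and set $X(t):=x^0$ for $t\le0$.
>
> **for** $t=1,2,\dots$ **do**
> - each $k\in K_t$ computes its payoff vector $v$ against the actions $X_j(t-1-d_t(k,j))$, $j\in\Gamma(k)$, and independently draws $X_k(t)$ from $Q_\theta^k(\cdot\mid v)$;
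> - each $k\notin K_t$ keeps its action.

**Definition 1 (Optimality).** The pair $(\omega,Q)$ is *optimal on $G$* if, for every potential game on $G$ whose potential has a unique maximizer $x^*$, and every $x^0$,
$$\lim_{\theta\to\infty}\ \liminf_{T\to\infty}\ \frac1T\sum_{t=1}^T\mathbb P(X(t)=x^*)=1 .$$

For the logit choice with i.i.d. revision sets and no delays, this means that $x^*$ is the only stochastically stable profile. Below, $o(\cdot)$ refers to $\theta\to\infty$ with the game fixed.

## III. Serial Protocols

A *revision* is a pair $e=(k,t)$ with $k\in K_t$. The *current* revision of a player at time $s$ is its last one up to time $s$. For $j\in\Gamma(k)$, the *parent* $p_j(e)$ is the current revision of $j$ at time $t-1-d_t(k,j)$. It is the revision whose outcome $e$ observes.

The *past* of $e$ consists of $e$, its parents, their parents, and so on. The *descendants* of $e$ are the revisions whose past contains $e$. A revision is *lasting* if it has infinitely many descendants. Every revision in the past of a lasting revision is lasting.

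**Definition 2 (Serial protocol).** Revisions $(k,t)$ and $(j,s)$ of two neighbors form a *conflict* if
$$t-d_t(k,j)\le s\le t.$$
Equivalently, $(j,s)$ is no later than $(k,t)$, but is later than $p_j(k,t)$. The protocol is *serial on $G$* if, almost surely, no lasting revision has both members of a conflict in its past.

Without delays, a conflict is a simultaneous revision of two neighbors. A serial protocol may have many conflicts, but it never lastingly combines the two outcomes of one.

**Definition 3 (Asymptotically logit rule).** The rule $Q$ is *asymptotically logit* if there is $\lambda=\lambda(\theta)\to\infty$ such that, for every fixed $k$, $v$ and $a$,
$$Q^k_\theta(a\mid v)=\exp\big(-\lambda\,\ell(a\mid v)+o(\lambda)\big).\tag{1}$$

**Theorem 4 (Characterization of optimality).** *Under Assumption 1, the pair $(\omega,Q)$ is optimal on $G$ if and only if $\omega$ is serial on $G$ and $Q$ is asymptotically logit.*

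Necessity follows from Propositions 7 and 10. Sufficiency uses two lemmas. For a revision $g$, let $W(g)$ be the set of revisions in its past that occur after time $0$.

**Lemma 5 (Sequential execution).** *Suppose that $W(g)$ contains no conflict. List it by increasing time, breaking ties arbitrarily. For each $e\in W(g)$, every parent $p_j(e)$ is the last revision of $j$ before $e$ in the list. If there is no such revision, then $p_j(e)$ occurs at a time $\le0$.*

*Proof:* Let $f$ be the last revision of $j$ before $e$ in the list. Since $e$ and $f$ do not conflict, $p_j(e)$ is no earlier than $f$. Thus $p_j(e)$ is in the list, before $e$, and equals $f$. If $f$ does not exist, then $p_j(e)\notin W(g)$. ■

So, given $\omega$, the action chosen at $g$ has the same law as when the listed players revise one at a time from $x^0$, without delays.

The next lemma prevents the errors $o(\lambda)$ in (1) from accumulating along an arbitrarily long list. It bounds a distribution by a concave curve, as in [17], and is close in spirit to the cut-balance arguments of [18].

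**Lemma 6 (Errors do not accumulate).** *Let $\mu$ be a positive probability vector on $n$ points, and let $C\ge1$. Let $P_1,\dots,P_r$ and $L_1,\dots,L_r$ be stochastic matrices with $\mu L_i=\mu$ and $L_i/C\le P_i\le CL_i$ entrywise. Then $\mu P_1\cdots P_r\le C^{2^{n+1}}\mu$.*

*Proof:* Let $0=m_0<\dots<m_h=1$ be the values of $\mu(S)$ over all subsets $S$. Let $\psi$ be continuous, with $\psi(0)=0$ and slope $C^{2(h-i)}$ on $[m_{i-1},m_i]$. Then $m\le\psi(m)\le C^{2^{n+1}}m$. Call a probability vector $\nu$ *dominated* if $\nu(S)\le\psi(\mu(S))$ for all $S$. Since $\mu$ is dominated, it suffices to show that each $P=P_i$ preserves domination. Write $L=L_i$.

Fix $S$ with $m=\mu(S)\in(0,1)$, the other cases being trivial. Let $\sigma$ be the slope of $\psi$ just to the right of $m$. The slope just to the left is $C^2\sigma$. By concavity,
$$c\,\big(\psi(m')-\psi(m)\big)\le C\sigma\,(m'-m)\qquad\text{for all } m'\in[0,1],\ c\in[1/C,C].\tag{2}$$

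Put $\varphi(s)=\min\{Cs,\,1-(1-s)/C\}$. This is an increasing bijection of $[0,1]$ with slopes $C$ and $1/C$. Comparing $P$ with $L$ on $S$ and on its complement gives $P(x,S)\le\varphi(L(x,S))$.

Let $S_s=\{x:L(x,S)>s\}$. If $\nu$ is dominated, then (2) gives
$$\nu P(S)\le\int_0^1\nu(S_s)\varphi'(s)\,ds\le\int_0^1\psi(\mu(S_s))\varphi'(s)\,ds\le\psi(m)+C\sigma\int_0^1(\mu(S_s)-m)\,ds .$$
The last integral equals $\mu L(S)-m=0$. ■

*Proof of sufficiency in Theorem 4:* Fix a game with unique maximizer $x^*$. Call an action *correct* if it agrees with $x^*$.

*a) Lasting revisions.* Let $\mu\propto\exp(\lambda F)$. Let $P_k$ be the transition matrix when player $k$ alone revises with $Q$. Let $L_k$ be the same matrix for the logit choice with parameter $\lambda$. Then $\mu L_k=\mu$, and Lemma 6 applies with $C=e^{o(\lambda)}$. The Gibbs mass outside $x^*$ is exponentially small in $\lambda$. Hence there is $\varepsilon_\theta\to0$ such that any sequence of one-player revisions, started from $\mu$, ends outside $x^*$ with probability at most $\varepsilon_\theta$.

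For large $\theta$, all choice probabilities in the game are at least some $\delta>0$. Couple the runs from $\mu$ and from $x^0$ as follows. At each step, with probability $\delta$, the reviser picks action $1$ in both runs, and the runs stay equal once they agree. They then merge with probability at least $\delta^N$ during any block of steps involving every player: it suffices that the last step of each player is forced in this way.

Let $b(g)$ be the largest number of successive such blocks in the list of $W(g)$. By seriality and Lemma 5, given $\omega$, a lasting revision $g$ is incorrect with probability at most $\varepsilon_\theta+(1-\delta^N)^{b(g)}$.

Let $\mathcal C_t$ be the set of revisions that are current at some time in $[t-D,t]$. It has at most $N(D+1)$ elements. Since $G$ is connected, every past contains arbitrarily early revisions of every player. By stationarity, $\min_{g\in\mathcal C_t}b(g)\to\infty$ in probability. Therefore
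$$\limsup_{t\to\infty}\mathbb P(\text{some lasting member of }\mathcal C_t\text{ is incorrect})\le N(D+1)\varepsilon_\theta .$$

*b) Other revisions.* Fix $H\geq 1$. Let $B_t$ be the event that every member of $\mathcal C_t$ having a descendant current at time $t+H$ is lasting. The non-lasting members of $\mathcal C_0$ have finitely many descendants in all. So $\mathbb P(B_t)=\mathbb P(B_0)\to1$ as $H\to\infty$.

Since $x^*$ is a strict equilibrium, a revision that observes only correct actions is incorrect with probability at most some $\varepsilon'_\theta\to0$. Suppose that $B_t$ holds, that the lasting members of $\mathcal C_t$ are correct, and that no error of this last kind occurs in $(t,t+H]$. The parents of a revision in this interval lie in the interval or in $\mathcal C_t$. Induction over the pasts of the revisions current at time $t+H$ then gives $X(t+H)=x^*$. Hence
$$\limsup_{t\to\infty}\mathbb P(X(t)\ne x^*)\le 1-\mathbb P(B_0)+N(D+1)\varepsilon_\theta+NH\varepsilon'_\theta .$$
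Let $\theta\to\infty$, and then $H\to\infty$. ■

## IV. Necessity of the Logit Choice

**Proposition 7.** *If $(\omega,Q)$ is optimal on $G$, then $Q$ is asymptotically logit.*

Throughout this section we assume optimality and omit the index $\theta$. For a vector $v$ with a unique largest entry, let $m_k(v)$ be the probability that player $k$ picks another entry. Let $\gamma(v)$ be the gap between its two largest entries. The game in which $k$ has payoff vector $v$, and all other players have one action, shows that $m_k(v)\to0$.

Fix two neighbors, say $1$ and $2$, and give every other player one action. Any matrix $F$ defines potential games on $G$ through $u_1(a,b)=F(a,b)+c(b)$ and $u_2(a,b)=F(a,b)+c'(a)$. The functions $c$ and $c'$ are arbitrary. To prescribe a payoff vector, it is therefore enough to prescribe the corresponding column or row of $F$ up to a constant.

The *alternating chain* moves from a column to a row according to $Q^1$, and from a row to a column according to $Q^2$. We identify a profile $(a,b)$ with the set $\{a,b\}$ of two states of this chain. For disjoint profiles $P$ and $P'$, let $h(P,P')$ be the largest probability, over starting states in $P$, of entering $P'$ before returning to $P$.

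**Lemma 8 (Comparison of flows).** *Let $P$ be the unique maximizer of $F$, and let $P'$ be disjoint from $P$. Then $h(P',P)>0$ for large $\theta$, and $h(P,P')=o(h(P',P))$.*

*Proof:* Write $P=(a^*,b^*)$, and start Algorithm 1 at $P'$. Follow parents back and forth between players $1$ and $2$, from time $t$ down to time $0$. This shows that, given $\omega$, the action $X_1(t)$ is distributed as the alternating chain after $n_t$ steps from a state of $P'$. Here $n_t\to\infty$ in probability.

For large $\theta$, the cycle $a^*\to b^*\to a^*$ has positive probability. So the probability of being at $a^*$ after $n$ steps from $z$ converges along the appropriate parity. The limit is $0$ if $a^*$ is transient. Otherwise it is $2\pi(a^*)\,\mathbb P_z(\text{reach }a^*)$, where $\pi$ is the invariant law of the class of $a^*$.

Optimality therefore forces $a^*$ to be recurrent and reachable from $P'$, with $\pi(a^*)\to1/2$. Reachability gives $h(P',P)>0$. Moreover $\pi(b^*)\to1/2$, and so $\pi(P')\to0$. The chain observed only on $P\cup P'$ preserves the restriction of $\pi$, so its flows between $P$ and $P'$ are equal. Thus $(\frac12-o(1))\,h(P,P')\le\pi(P')\,h(P',P)$. ■

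**Lemma 9 (Larger losses are rarer).** *Let $v$ and $w$ have unique largest entries, and let $k,j\in\{1,2\}$. If $\ell(a\mid v)>\gamma(w)$, then $m_j(w)>0$ for large $\theta$, and $Q^k(a\mid v)=o(m_j(w))$.*

*Proof:* First take $k=1$ and $j=2$. Let $a^*$ be the best action in $v$. Let $b'$ be the best action in $w$, and $b^*$ a second best. Let $v'$ have the same length $n$ as $v$, with its unique largest entry at $a$.

Define column $b^*$ of $F$ as $v-\max v$. Then define row $a$ as $w$ plus a constant, and column $b'$ as $v'$ plus a constant. The shared entries determine these constants. Set all other entries to $-1$. As $F(a,b')=\gamma(w)-\ell(a\mid v)<0$, the unique maximizer is $P=(a^*,b^*)$.

For $P'=(a,b')$ we have $h(P,P')\ge Q^1(a\mid v)$ and $h(P',P)\le m_2(w)+m_1(v')$. By Lemma 8, this last sum is positive for large $\theta$, and
$$Q^1(a\mid v)=o\big(m_2(w)+m_1(v')\big).\tag{3}$$

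Let $v^i\in\mathbb R^n$ have entry $0$ at $i$ and $-\gamma(w)-1$ elsewhere. Put $\beta=\max_{i\ne i'}Q^1(i'\mid v^i)$. Applying (3) to all pairs $(v^i,v^{i'})$ gives $\beta=o(m_2(w)+n\beta)$ and $m_2(w)+n\beta>0$. Hence $m_2(w)>0$ and $\beta=o(m_2(w))$. Now (3) with $v'=v^a$ proves the claim.

The case $k=2$, $j=1$ is symmetric. If $k=j$, compare both quantities with the other player's mistake probability at $(0,-s)$, where $\gamma(w)<s<\ell(a\mid v)$. ■

*Proof of Proposition 7:* For $s>0$, let $R(s)=-\log m_1((0,-s))$. This is finite for large $\theta$ and tends to infinity. Let $v$ have a unique largest entry, and let $k\in\{1,2\}$. By Lemma 9, a unique second best action has probability $(1-o(1))m_k(v)$. The same lemma then gives, for large $\theta$,
$$\begin{aligned}Q^k(a\mid v)&\le e^{-R(s)}&&\text{if }s<\ell(a\mid v),\\ Q^k(a\mid v)&\ge e^{-R(s)}&&\text{if }s>\ell(a\mid v)\text{ and }a\text{ is the unique second best.}\end{aligned}\tag{4}$$

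*a) The function $R$ is asymptotically linear.* For $r,s,t>0$, consider
$$F=\begin{array}{c|cc}&b_0&b_2\\\hline a_0&r&-r\\a_1&0&t\\a_2&-r&s+t\end{array}$$
with $P_0=(a_0,b_0)$ and $P_2=(a_2,b_2)$. Let $p_r,p_s,p_t$ be the probabilities of the moves $b_0\to a_1$, $b_2\to a_1$ and $a_1\to b_0$. These are unique second best choices, with losses $r,s,t$.

A move through an entry $-r$ has loss greater than $r$, so it has probability $o(p_r)$. Therefore
$$h(P_0,P_2)=(1+o(1))p_r,\qquad h(P_2,P_0)=p_sp_t+o(p_r).$$
By Lemma 8, for large $\theta$ we have $p_r\le p_sp_t$ if $r>s+t$, and $p_r\ge p_sp_t$ if $r<s+t$. Apply this to slightly perturbed values of $r,s,t$, and use (4). We obtain, for large $\theta$,
$$r>s+t\ \Rightarrow\ R(r)\ge R(s)+R(t),\qquad r<s+t\ \Rightarrow\ R(r)\le R(s)+R(t).$$

Also, (4) gives $R(r)\ge R(s)$ for large $\theta$ when $r>s$. By induction on $i$, eventually $R(r)\ge iR(s)$ if $r>is$, and $R(r)\le iR(s)$ if $r<is$.

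If $s>j/i$, choosing $r\in(j,is)$ gives $jR(1)\le R(r)\le iR(s)$. If $s<j/i$, the reverse inequalities hold with $r\in(is,j)$. Hence $R(s)/R(1)\to s$.

Put $\lambda=R(1)$, and write $A\lesssim B$ for $A\le Be^{o(\lambda)}$. By (4), every vector with a unique largest entry satisfies $Q^k(a\mid v)\lesssim e^{-\lambda\ell(a\mid v)}$. Moreover, (1) holds for its best action and for a unique second best.

*b) Arbitrary vectors and actions.* Let $v$ be any vector, and suppose that $a$ is not its unique best action. Choose a best action $\bar a\ne a$. Put $\ell=\ell(a\mid v)$ and $q=Q^1(a\mid v)$. For $0<|\epsilon|<1$, define a matrix with columns $b,b',b''$ by
$$F(\cdot,b)=v-\max v,\quad F(a,b')=2+\epsilon,\quad F(\bar a,b'')=2,\quad F(i,b'')=1\ \ (i\ne a,\bar a).$$
The remaining entries equal $-\ell-3$, and moves through them have loss at least $\ell+4$. Part a) applies to every row and to the columns $b',b''$. For $P'=(a,b')$ and $P''=(\bar a,b'')$, we claim that
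$$(1-q)e^{-\lambda(\ell+2+\epsilon)}\lesssim h(P',P'')\lesssim e^{-\lambda(\ell+2+\epsilon)},\tag{5}$$
$$qe^{-2\lambda}\lesssim h(P'',P')\lesssim qe^{-2\lambda}+e^{-\lambda(\ell+4)}.\tag{6}$$

For (5), the cheapest exit from $P'$ is $a\to b$, with loss $\ell+2+\epsilon$. From $b$ the chain picks a row other than $a$ with probability $1-q$, and then enters $P''$ with probability $1-o(1)$.

The lower bound in (6) uses the path $\bar a\to b\to a$. For the upper bound, every row $i\ne a,\bar a$ leads to $b''$ with probability $1-o(1)$. An excursion outside $P'\cup P''$ therefore has bounded expected length, and it uses an entry $-\ell-3$ with probability $\lesssim e^{-\lambda(\ell+4)}$. Otherwise it enters $P'$ only through $b\to a$. It first reaches $b$ from $\bar a$, with loss $2$, or along $b''\to i\to b$, with total loss at least $2$. It revisits $b$ with probability $o(1)$. This proves (6).

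If $\epsilon<0$, the maximizer is $P''$, and Lemma 8 gives $q\lesssim e^{-\lambda(\ell+\epsilon)}$. If $\epsilon>0$, the maximizer is $P'$, and Lemma 8 gives $e^{-\lambda(\ell+\epsilon)}\lesssim q$ (trivially so when $q\ge1/2$). Letting $\epsilon\to0$ proves (1) for player $1$. Exchanging rows and columns proves it for player $2$, with the same $\lambda$.

Each edge of $G$ thus has a scale $\lambda$ valid for both its ends. Two scales valid for the same player have a ratio tending to $1$. Since $G$ is connected, one scale is valid for all players. ■

## V. Necessity of Seriality

**Proposition 10.** *If $\omega$ is not serial on $G$, there is a potential game on $G$, with pairwise interactions and a unique maximizer $x^*$, such that for every asymptotically logit rule and every $x^0$,*
$$\limsup_{\theta\to\infty}\ \limsup_{T\to\infty}\ \frac1T\sum_{t=1}^T\mathbb P(X(t)=x^*)\le\frac{D}{D+1}.$$
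*Without delays, the frequency of the optimum therefore tends to zero.*

A player who combines the two sides of a conflict can observe something that no consistent state of the system would show. In our game, this observation starts an infection. The infection lowers the potential, but every player who sees it strictly prefers to catch it.

Suppose that $\omega$ is not serial. Take a lasting revision with a conflict in its past, and a time $t_0$ before this conflict. In this past, take an earliest revision whose own past contains a conflict after $t_0$. It is also lasting.

There are countably many finite pieces of a protocol. By stationarity, we can therefore fix values of $(K_t,d_t)_{1\le t\le\tau}$ and a revision $g=(k_0,\tau)$ such that:

- **(W1)** with positive probability, the protocol takes these values and $g$ is lasting;
- **(W2)** the set $W=W(g)$ contains a conflict, and no $W(e)$ with $e\in W\setminus\{g\}$ does.

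The *labels* of player $k$ are its revisions in $W\setminus\{g\}$, together with an initial label $0_k$. Using the revisions themselves as values follows the symbolic semantics of [16]. For $e\in W$, let $\bar p_j(e)=p_j(e)$ if this parent occurs after time $0$, and $\bar p_j(e)=0_j$ otherwise.

Labels of two neighbors are *compatible* if both are initial, or if one is the $\bar p$-parent of the other. A labelling $y=(y_k)_{k\in\mathcal N}$ is *consistent* if the labels on every edge are compatible.

**Lemma 11 (An impossible observation).** *No consistent labelling has $y_j=\bar p_j(g)$ for all $j\in\Gamma(k_0)$.*

*Proof:* Order $W$ by time, breaking ties arbitrarily, and put the initial labels first. Starting from the initial labelling, write the terms of an increasing sequence in $W$, one by one, at their players. Call the sequence a *run* if each term finds its $\bar p$-parents at the neighboring players when it is written. A run in $W\setminus\{g\}$ keeps the labelling consistent.

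Let $e\in W\setminus\{g\}$. By (W2) and Lemma 5, $W(e)$ is a run. Let $e^-$ be the label that $e$ overwrites in this run. It precedes $e$, and it is compatible with all the $\bar p$-parents of $e$.

We show that every consistent labelling is produced by a run, by induction on its latest non-initial label $e$. If there is none, use the empty run. Otherwise, the neighboring labels are compatible with $e$ and precede it, so they are its $\bar p$-parents. Replacing $e$ by $e^-$ gives a consistent labelling whose labels all precede $e$. By induction, it is produced by a run. The last term of that run, if any, is one of these labels, so we may append $e$.

Suppose now that $y$ contradicts the lemma. Append $g$ to a run producing $y$. A run contains the non-initial parents of all its terms, so this run is the whole of $W$. By (W2), it contains conflicting revisions $f$ and $e$, with $f$ written first. Let $j$ be the player of $f$. When $e$ is written, $j$ holds $f$ or a later label. But $\bar p_j(e)$ precedes $f$, a contradiction. ■

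*Proof of Proposition 10:*

*a) The game.* An action of player $k$ is a pair $(y_k,z_k)$, where $y_k$ is a label and
$$z_k\in\{0\}\cup\big(\Gamma(k)\times\mathbb Z_{N+1}\big).$$
Player $k_0$ has one more possible value, $z_{k_0}=\star$. Player $k$ is *infected* if $z_k\ne0$. Its *height* is $h$ if $z_k=(j,h)$, and $0$ if $z_k=\star$. It is *attached* if $z_k=(j,h)$ and $j$ is infected with height $h-1$. With $\eta=1/(4|W|)$, set
$$\begin{aligned}F={}&\eta\,\#\{k:y_k=0_k\}-N\,\#\{\text{incompatible edges}\}\\&-N\,\#\{\text{infected players}\}+(N+1)\,\#\{\text{attached players}\}\\&+N\,\mathbf 1_{\{z_{k_0}=\star\}}\Big(1-\#\{j\in\Gamma(k_0):y_j\ne\bar p_j(g)\}\Big).\end{aligned}\tag{7}$$
This is a sum of terms involving one player or two neighbors. Let $u_k$ be the sum of the terms involving $k$.

Let $x^*$ have initial labels and no infection, so that $F(x^*)=\eta N$. Every other profile without infection has a smaller potential.

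Now suppose that some player is infected. Following an attachment lowers the height by one modulo $N+1$, so attachments form no cycle. Some infected player is thus not attached, and the second line of (7) is at most $-N+(N-1)=-1$. The third line is at most $N$. If it is positive, Lemma 11 provides an incompatible edge that cancels it. Hence $F\le\eta N-1$, and $x^*$ is the unique maximizer.

*b) Starting an infection is cheap.* Suppose that $e\in W\setminus\{g\}$ observes $(\bar p_j(e),0)$ at each neighbor $j$. The action $(e,0)$ has payoff $0$, and no action has payoff above $\eta$. So its loss is at most $\eta$.

Suppose that $g$ observes $(\bar p_j(g),0)$ at each neighbor $j$. For each label $y$, the actions $(y,\star)$ and $(y,0)$ have equal payoffs, and the other actions with label $y$ are worse. Thus some infected action is a best response.

Let $Z_t$ be the event that $X(s)=x^*$ for $t-D\le s\le t$. Let $\Omega_t$ be the event in (W1), shifted by $t$. Condition on $\omega$ and on the play up to time $t$, within $Z_t\cap\Omega_t$. The shifted revisions of $W$ all make the above choices with probability at least $e^{-\lambda\eta|W|+o(\lambda)}$. For large $\theta$, this exceeds $e^{-\lambda/3}$. The other revisions in $(t,t+\tau]$ are not observed by them.

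*c) Ending an infection is expensive.* Suppose that a revision observes an infected neighbor $j$ of height $h$. Replacing $(y,0)$ by $(y,(j,h+1))$ raises its payoff by at least $1$. For large $\theta$, it thus picks an uninfected action with probability at most $e^{-2\lambda/3}$.

Put $J=\lceil e^{\lambda/2}\rceil$. Let $E_t$ be the event that $Z_t\cap\Omega_t$ holds, that the choices in b) are made, and that every revision in $(t+\tau,t+J]$ that observes an infection picks an infected action. As $NJe^{-2\lambda/3}\to0$, for large $\theta$ we have
$$\mathbb P(E_t)\ge\tfrac12e^{-\lambda/3}\,\mathbb P(Z_t\cap\Omega_t).\tag{8}$$

Every revision is the parent of finitely many others. On $E_t$, König's lemma therefore gives an infinite chain $g_0=(k_0,t+\tau),g_1,\dots$ in which each term is a parent of the next. All its terms up to time $t+J$ pick infected actions.

For $s\in[t+\tau,t+J]$, take the last $g_i$ up to time $s$. It is observed after time $s$, so it is current at some time in $[s-D,s]$. Hence $Z_s$ fails, and so does $E_s$.

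Thus at most $\tau$ of any $J$ consecutive events $E_t$ occur. By (8), the upper time average of $\mathbb P(Z_t\cap\Omega_t)$ is at most $2\tau e^{\lambda/3}/J$, which tends to $0$.

*d) Conclusion.* Let $\varepsilon'_\theta\to0$ bound the probability of a deviation by a player who observes $x^*$. For every $H$,
$$\mathbb P(Z_t)\le\mathbb P\Big(\bigcap_{s=t}^{t+H}\Omega_s^c\Big)+\sum_{s=t}^{t+H}\mathbb P(Z_s\cap\Omega_s)+NH\varepsilon'_\theta .$$
The first term depends on neither $t$ nor $\theta$. By (W1) and ergodicity, it vanishes as $H\to\infty$. So the upper time average of $\mathbb P(Z_t)$ tends to $0$ as $\theta\to\infty$. The result follows by averaging the inequality
$$1-\mathbb P(Z_t)\le\sum_{s=t-D}^t\mathbb P(X(s)\ne x^*).\qquad ■$$

This completes the proof of Theorem 4.

## VI. Revision Laws

Suppose now that there are no delays and that the sets $K_t$ are i.i.d. with law $\rho$. The support $\mathcal S$ of $\rho$ covers all players. We write $G[K]$ for the subgraph induced by $K$.

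**Theorem 12 (Optimal revision laws).** *In this setting, the following are equivalent.*

1. *Some choice rule is optimal on $G$ with $\rho$.*
2. *The logit choice is optimal on $G$ with $\rho$.*
3. *For every potential game on $G$ and every $\theta$, the stationary law of the logit chain has the same one-player marginals as the Gibbs law $\mu\propto\exp(\theta F)$.*
4. *For each $K\in\mathcal S$, every component of $G[K]$ with at least two players is bipartite. Moreover, for either naming $U,V$ of its two sides, every set of $\mathcal S$ that meets $\Gamma(U)$ contains $V$.*

Condition 4 can be checked in time polynomial in $N$ and $|\mathcal S|$.

*Proof:* By Theorem 4, conditions 1 and 2 are both equivalent to seriality. Condition 3 implies condition 2, since each Gibbs marginal concentrates on $x^*_k$. It remains to show that seriality implies 4, and that 4 implies 3.

Let $A$ be the set of players whose current revision descends from a given revision. A round with revision set $K$ replaces $A$ by
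$$\mathsf T_K(A)=(A\setminus K)\cup(K\cap\Gamma(A)).$$
We use two facts.

- **(i)** If $A\ne\emptyset$, a suitable sequence of rounds brings any given player into $A$. Indeed, follow a path in $G$, and choose at each step a set containing the next player.
- **(ii)** Two neighbors that are both in $A$ remain in $A$ forever.

Call $(A,B)$ *reachable* if it is obtained from $(\{k\},\{j\})$, where $k,j$ are neighbors in a common set of $\mathcal S$, by applying the same sequence of maps $\mathsf T_K$, $K\in\mathcal S$, to both sets. Some past contains a conflict with positive probability if and only if some reachable pair intersects.

*a) Seriality implies 4.* Any revision can be made lasting by a finite continuation. If $\mathcal N$ is the only nonempty set of $\mathcal S$, all revisions are lasting. Otherwise, some $K\in\mathcal S$ contains exactly one end of an edge. Bring the other end into $A$ by (i), apply $K$, and use (ii).

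Seriality therefore implies that no reachable pair intersects. By (i) and (ii), it follows that
$$\text{if one set of a reachable pair contains an edge, the other set is empty.}\tag{9}$$

Let $C$ be a component of $G[K]$ with at least two players. On subsets of $C$ we have $\mathsf T_K(A)=C\cap\Gamma(A)$. Start from two neighbors in $C$, and apply this map a large even number of times. If $C$ were not bipartite, both sets would become $C$. So $C$ has sides $U,V$, and $(U,V)$ is reachable.

Suppose that $K'\in\mathcal S$ meets $\Gamma(U)$ and does not contain $V$. Then $\mathsf T_{K'}(U)$ and $\mathsf T_{K'}(V)$ are both nonempty. Some edge joins $K'$ to $C\setminus K'$: use the connectivity of $C$ if $K'$ meets $C$, and an edge from $K'$ to $U$ otherwise. Both ends of this edge lie in $\mathsf T_{K'}(U)$, or both lie in $\mathsf T_{K'}(V)$. This contradicts (9).

*b) Condition 4 implies 3.* Let $C=U\cup V$ be a component of $G[K]$ as in condition 4. Take $A\subseteq U$, $B\subseteq V$ and $K'\in\mathcal S$.

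- If $K'$ meets neither $\Gamma(U)$ nor $\Gamma(V)$, both sets are unchanged.
- If $K'$ meets only $\Gamma(U)$, it contains $V$, and $B$ becomes empty forever. The other one-sided case is symmetric.
- If $K'$ meets both, then $C$ lies in a component $C'$ of $G[K']$. Since $K$ contains an edge of $C'$, condition 4 applied to $C'$ gives $C'\subseteq K$. Thus $C'=C$, and $A$ and $B$ exchange sides.

So no reachable pair intersects, and almost surely no past contains a conflict. Draw $x^0$ from $\mu$. By Lemma 5, given $\omega$, each $X_k(t)$ is distributed as a coordinate of a sequential Gibbs sampler started from $\mu$. It therefore has the Gibbs marginal. The logit chain is irreducible and aperiodic, and letting $t\to\infty$ gives condition 3. ■

**Corollary 13.** *Consider i.i.d. revision sets without delays, on a connected graph with $N\ge3$.*

1. *If $G$ is complete, an optimal choice rule exists if and only if no two players ever revise together.*
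2. *If $\mathcal S$ contains all singletons, one exists if and only if no two neighbors ever revise together. In particular, none exists when the players revise independently with fixed probabilities in $(0,1)$.*
3. *If $\mathcal S=\{\mathcal N\}$, one exists if and only if $G$ is bipartite.*

*Proof:* The sufficient conditions and the third claim are immediate from condition 4.

On a complete graph, a set of three or more players contains a triangle. If $\{k,j\}\in\mathcal S$, condition 4 forces any set containing a third player to contain $k$ and $j$, which again gives a triangle.

If all singletons are in $\mathcal S$, condition 4 forces $\Gamma(U)=V$ and $\Gamma(V)=U$ to be singletons. Since $G$ is connected, this would mean $N=2$. ■

## VII. Examples

**Example 1 (Two players).** If $N=2$, each past is a single chain of parents and contains no conflict. The logit choice is therefore optimal with every protocol satisfying Assumption 1. For a unique maximizer, this removes the condition on the support in [4, Theorem 11]. Uniqueness cannot be dropped, as [4, Example 4] shows.

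It also corrects [4, Example 6]. There, the support is $\{\{2\},\{1,2\}\}$ and
$$F=\begin{array}{c|ccc}&a&b&c\\\hline a&11&0&5\\b&5&10&8\end{array}$$
The example finds a least total loss of $7$ from $(b,b)$ to $(a,a)$, against $6$ in the other direction. However, the path $(b,b)\to(b,a)\to(a,b)\to(a,a)$, with revision sets $\{2\},\{1,2\},\{2\}$, has total loss $5$. The optimum $(a,a)$ is selected.

**Example 2 (More simultaneous play can help).** Let $G$ be the path $1-2-3$. The support $\{\{1,2\},\{3\}\}$ violates condition 4, because $\{3\}$ meets $\Gamma(2)$ and does not contain player $1$. The support $\{\{1,2\},\{1,3\}\}$ satisfies it. The added revision of player $1$ erases one side of a conflict whenever player $3$ reads the other side. This protocol is neither a coloring of $G$ nor fully synchronous.

**Example 3 (Only lasting revisions matter).** On the same path, repeat the sets $\{1,2\},\{3\},\{1,2\},\{2\}$ at times $1,2,3,4,\dots$, without delays. The revision $(2,3)$ has the conflict between $(1,1)$ and $(2,1)$ in its past. But nobody observes $(2,3)$, and only $(2,3)$ observes $(1,1)$. Every conflict thus has a member that is not lasting. With a uniform phase, this protocol is serial.

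**Example 4 (Delays alone can destroy optimality).** On the same path, let one uniformly chosen player revise per round. Let the delays be i.i.d., equal to $1$ with an arbitrarily small positive probability and to $0$ otherwise. Consider the order $1,2,3,2,1,3$, with a single delay, when the second revision observes player $1$. The first two revisions conflict, and both are in the past of the fourth. Every later revision of players $1$ and $2$ descends from the fourth, which is therefore lasting. No choice rule is optimal.

**Example 5 (Other noises).** Consider the payoff vector $(0,-s)$. With uniform mistakes, the logarithm of the mistake probability does not depend on $s$. With Gaussian payoff noise, it is asymptotically proportional to $s^2$. Neither rule satisfies (1). Hence each fails in some potential game, on every connected graph and with every protocol satisfying Assumption 1.
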